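\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\BH}{\operatorname{BH}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sV}{\mathsf V}
\title{Recycled multiple testing:\\spending the anchoring residual of BH on other claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Anchoring spends the slack in the Benjamini--Hochberg (BH) bound $\alpha m_0/m$ on a longer list of discoveries. We ask what that slack buys if the list is left alone and something else is tested. The answer is a significance level equal to BH's own p-value threshold: a run at level $\gamma$ that rejects a fraction $\rho$ of its hypotheses uses up only $\gamma(1-\rho)$. This gives BH a calculus of level recycling like the one known for Bonferroni tests. Under positive regression dependence (PRDS):
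(i) every weighted graph of the graphical approach, cycles included, yields a procedure that runs BH on a whole family at each node and controls the FDR simultaneously over all the lists and their unions; BH and Hochberg's procedure are extreme cases;
(ii) the BH list at the full level $\alpha$ can be reported together with all of Simes closed testing at level $\alpha|\BH_\alpha|/m$, and the joint guarantee is attained for every positive number of true nulls;
(iii) neither the list nor the released level can then be enlarged, so BH is admissible as a gatekeeper;
(iv) the worst-case ratio of risk to nominal level of any monotone threshold rule is the value of a linear program. It follows that our levels cannot be raised within this class, are uniformly largest for two families, and that some natural rules that are valid for independent families fail under PRDS.
\end{abstract}
\noindent\textbf{Keywords:} false discovery rate; e-closure; gatekeeping; graphical procedures; post hoc inference.

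\section{Introduction}
Let $p_1,\ldots,p_m\in[0,1]$ be p-values for hypotheses indexed by $[m]=\{1,\ldots,m\}$. The true nulls form a set $I_0$ of size $m_0$. For $R,S\subseteq[m]$ put $\FDP_S(R)=|R\cap S|/(|R|\vee1)$. A random collection $\mathcal R$ of rejection sets has \emph{simultaneous FDR} at most $\alpha\in(0,1)$ if
\[
 \E\max_{R\in\mathcal R}\FDP_{I_0}(R)\le\alpha .
\]
Any member may then be chosen after the data are seen. The e-closure principle obtains such collections from local e-values $E_S\ge0$, whose mean is at most one when $S\subseteq I_0$. It certifies $R$ when $\FDP_S(R)\le\alpha E_S$ for all $S$ \citep{Xu2025}.

The BH list $B=\BH_\alpha(p)$ has FDR at most $\alpha m_0/m$ under PRDS \citep{BH1995,BY2001}. \citet{Ramdas2026} observed that this leaves room for any further local e-values $F_S$:
\begin{equation}\label{eq:anchor}
 E_S=\frac{\FDP_S(B)}\alpha+\Bigl(1-\frac{|S|}m\Bigr)F_S .
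\end{equation}
His Anchored-BH procedure searches the resulting closure for a superset of $B$.

Nothing in \eqref{eq:anchor} requires the residual to go to a longer list. An analyst may have a second family of hypotheses waiting, or may want a stronger guarantee for the top few discoveries. This raises our question. \emph{After BH has been run at the full level $\alpha$, and its list kept, at what level can something else still be tested?} No positive constant level will do, since BH uses all of $\alpha$ under the global null.

\paragraph{BH passes on its threshold.}
Let $I_1,I_2\subseteq[m]$ be two nonempty families, which may overlap. Run BH on the first, and use its p-value threshold as the \emph{level} for the second:
\[
 B=\BH_\alpha(p_{I_1}),\qquad T=\alpha|B|/|I_1|,\qquad C=\BH_T(p_{I_2}).
\]

\begin{theorem}[BH as a gatekeeper]\label{thm:intro}
If the null p-values are superuniform and $p$ is PRDS on them, then
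\[
 \E\bigl[1-\{1-\FDP_{I_0}(B)\}\{1-\FDP_{I_0}(C)\}\bigr]\le\alpha .
\]
In particular, $\{B,C\}$ has simultaneous FDR at most $\alpha$.
\end{theorem}

The reason is short. Let $\pi$ be the null proportion in $I_1$. The true discoveries cannot outnumber the nonnulls, so $\{1-\FDP_{I_0}(B)\}T\le\alpha(1-\pi)$. The loss is therefore at most
\[
 \FDP_{I_0}(B)+\alpha(1-\pi)\frac{\FDP_{I_0}(C)}T .
\]
This is $\alpha$ times an anchor, with auxiliary e-value $F_S=\FDP_S(C)/T$. False discoveries in $B$ do inflate $T$, but they also shrink the amount by which a later error can raise the loss. The two effects cancel exactly.

\paragraph{Families that feed one another.}
Cycles need a further idea. Suppose two families start with $\alpha/2$ each. Letting each add the other's threshold to its own level is invalid (Section~\ref{sec:consequences}). If $\rho_j$ is the fraction rejected in family $j$, the right levels are $\alpha(1+\rho_2)/2$ and $\alpha(1+\rho_1)/2$. For $K$ families of equal standing they are
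\begin{equation}\label{eq:holm}
 \gamma_j=\alpha\int_0^1\prod_{l\ne j}(1-u+u\rho_l)\,du .
\end{equation}
These are the multilinear extensions of Holm's weights. For $K=1$ the procedure is BH. When each family has one member it is the procedure of \citet{Hochberg1988}. We call the general construction \emph{Recycled-BH}.

\paragraph{Summary of main contributions.}
Section~\ref{sec:main} proves that multilinear extension turns every graphical weighting scheme into a valid procedure with BH at its nodes (Theorem~\ref{thm:main}). Section~\ref{sec:simes} gives the leftover level to closed testing. Ordinary BH thereby acquires familywise claims and false discovery bounds for all subsets, without losing a discovery. Section~\ref{sec:other} treats e-values and independent families.

The remaining sections are converses. Section~\ref{sec:gate} shows, at fixed $\alpha$ and $m$, that the pair $(B,T)$ cannot be improved. Section~\ref{sec:lp} determines the worst case over PRDS laws of every monotone threshold rule (Theorem~\ref{thm:lp}). From it we deduce that Recycled-BH is maximal in that class, and we characterize the valid sequential rules that pass on all unused level.

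\paragraph{Earlier work.}
Recycling is standard for the familywise error rate (FWER). A Bonferroni gatekeeper with $r$ rejections among $m$ releases $\alpha r/m$, and truncated Holm or Hochberg gatekeepers release less per rejection \citep{DTW2008}. Weighted graphs organize such transfers \citep{HBM2007,Bretz2009,Burman2009}. They have been extended to nodes that are families, with FWER procedures inside \citep{QGS2016,QYG2018}. We show that, for simultaneous FDR, BH releases level at the full Bonferroni rate.

The quantity $\alpha|B|/m$ is also the selection-adjusted level of \citet{BY2005}, \citet{Heller2009} and \citet{BB2014}, and products of rejection fractions appear in TreeBH \citep{TreeBH2021}. There, each selected unit has its own follow-up, and errors are averaged over the selected units. The closest precedent for Theorem~\ref{thm:intro} is the two-stage procedure of \citet{Heller2009}: if all its units shared one follow-up hypothesis, its error measure would be our loss. These papers do not treat simultaneous FDR or feedback between families.

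Within e-closure, the collections that \citet{Xu2025} study for BH give no nontrivial simultaneity unless everything is rejected. The nonempty sets certified by closed BH all have the same size \citep[Theorem~19]{Goeman2026}. We know of no earlier result that keeps the level-$\alpha$ BH list under PRDS while recycling level to other families or to closed testing.

\paragraph{Caveat.}
Our criterion protects each list separately, and is stricter than the FDR of one pooled list. An analyst who needs only the pooled guarantee has no use for recycling. The released level is small when BH rejects a small fraction; Section~\ref{sec:gate} shows that this is unavoidable. Our optimality results for general graphs concern threshold rules, not all procedures.

\paragraph{AI disclosure.}
This paper was written by an AI system. Its numerical values are evaluations of displayed formulas; no simulations were run.

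\section{Recycled-BH under PRDS}\label{sec:main}
\subsection{Notation and BH at a random level}
For $n$ p-values and $\gamma\ge0$, $\BH_\gamma$ rejects those at most $\gamma b/n$. Here $b$ is the largest $k\in\{0,\ldots,n\}$ for which at least $k$ of them are at most $\gamma k/n$. It makes exactly $b$ rejections. We use $0/0=0$.

By a \emph{PRDS law} we mean one under which, for each $i\in I_0$, $\Prob(p_i\le u)\le u$ for all $u$, and $u\mapsto\Prob(p\in D\mid p_i\le u)$ is nondecreasing for every increasing measurable set $D$. Null p-values are then positive almost surely. We use two published facts.

First, under a PRDS law, every measurable coordinatewise nonincreasing $t:[0,1]^m\to[0,\infty)$ satisfies
\begin{equation}\label{eq:BR}
 \E\frac{\ind\{p_i\le t(p)\}}{t(p)}\le1,\qquad i\in I_0
\end{equation}
\citep{BR2008}. Second, for independent p-values with uniform nulls, the FDR of $\BH_\gamma$, $\gamma\le1$, equals $\gamma$ times the null proportion \citep{BY2001}.

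Fix nonempty families $I_1,\ldots,I_K\subseteq[m]$ of sizes $m_1,\ldots,m_K$. They may overlap or coincide. Suppose that $B_j=\{i\in I_j:p_i\le T_j\}$, where $T_j=\gamma_j|B_j|/m_j$ is nonincreasing in $p$ and $\gamma_j$ may be random. Summing \eqref{eq:BR} gives
\begin{equation}\label{eq:randomlevel}
 \E\frac{\FDP_S(B_j)}{\gamma_j}
 =\frac1{m_j}\sum_{i\in S\cap I_j}\E\frac{\ind\{p_i\le T_j\}}{T_j}
 \le\frac{|S\cap I_j|}{m_j},\qquad S\subseteq I_0 .
\end{equation}

\subsection{Weighting schemes and the procedure}\label{sec:procedure}
A \emph{weighting scheme} consists of numbers $w_j(J)\ge0$ for $j\in J\subseteq[K]$. Writing $M(J)=\sum_{j\in J}w_j(J)$, we require
\begin{equation}\label{eq:scheme}
 w_j(J)\ge w_j(J')\quad\text{and}\quad M(J)\le M(J')\le1
 \qquad(j\in J\subseteq J').
\end{equation}
The scheme is \emph{exhaustive} if $M(J)=1$ for every nonempty $J$. Its initial weights are $a_j=w_j([K])$.

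Every graph of \citet{Bretz2009} gives a scheme. Start a Markov chain on $[K]$ from the initial weights and move it by the graph's transition matrix, killing it with any missing probability. Then $w_j(J)$ is the probability that the chain first enters $J$ at $j$, and $M(J)$ is the probability that it enters $J$ at all. Both parts of \eqref{eq:scheme} follow.

For $x\in[0,1]^K$, let $\sA_x$ be a random subset of $[K]$ that contains each $l$ independently with probability $1-x_l$. Define
\begin{equation}\label{eq:g}
 g_j(x)=\E\,w_j(\sA_x\cup\{j\}).
\end{equation}
This is a multilinear extension in the sense of \citet{Owen1972}. It is a polynomial in $x$, so the procedure below is not randomized. It does not involve $x_j$. By \eqref{eq:scheme} it is nondecreasing in the other coordinates, and $a_j\le g_j\le1$.

Let $\G=\prod_j\{0,1/m_j,\ldots,1\}$. Call $x\in\G$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
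 |\{i\in I_j:p_i\le\alpha x_jg_j(x)\}|\ge m_jx_j\qquad\text{for every }j.
\end{equation}
The zero vector is feasible, and so is the coordinatewise maximum of two feasible vectors. Hence there is a greatest feasible vector $\rho$; the p-filter uses the same device \citep{pfilter}. Lowering p-values preserves feasibility, so $\rho$ is nonincreasing in $p$. \emph{Recycled-BH} sets
\begin{equation}\label{eq:procedure}
 \gamma_j=\alpha g_j(\rho),\qquad T_j=\gamma_j\rho_j,\qquad B_j=\{i\in I_j:p_i\le T_j\}.
\end{equation}
Raising $x_j$ cannot break the constraints of the other families. Maximality therefore gives $B_j=\BH_{\gamma_j}(p_{I_j})$ and $|B_j|=m_j\rho_j$.

\subsection{The inequality behind recycling}
\begin{lemma}[Conservation and recycling]\label{lem:key}
Fix a weighting scheme.
\begin{enumerate}
\item[(i)] For every $x\in[0,1]^K$,
\[
 \sum_j(1-x_j)g_j(x)=\E M(\sA_x)\le1-\prod_jx_j ,
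\]
with equality if the scheme is exhaustive.
\item[(ii)] Let $x,f,\tau\in[0,1]^K$ satisfy $\tau_j\ge x_j(1-f_j)$ for all $j$, and $g_j(x)>0$ whenever $f_j>0$. Then
\begin{equation}\label{eq:key}
 1-\prod_j(1-f_j)\le\sum_{j:f_j>0}f_j\,\frac{g_j(\tau)}{g_j(x)} .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $\sA_x\cup\{j\}$ is independent of the event $\{j\in\sA_x\}$. Thus $(1-x_j)g_j(x)=\E[w_j(\sA_x);\,j\in\sA_x]$. Sum over $j$ and use $M(J)\le\ind\{J\ne\varnothing\}$.

(ii) For any $A,V\subseteq[K]$ and $k\in V$, the two parts of \eqref{eq:scheme} give
\begin{equation}\label{eq:sets}
\begin{aligned}
 \sum_{j\in V}w_j(A\cup V)
 &=M(A\cup V)-\sum_{l\in A\setminus V}w_l(A\cup V)\\
 &\ge M(A\cup\{k\})-\sum_{l\in A\setminus V}w_l(A\cup\{k\})
 \ \ge\ w_k(A\cup\{k\}).
\end{aligned}
\end{equation}
Let $\sV$ contain each $l$ independently with probability $f_l$, independently of $\sA_x$. Then $\sA_x\cup\sV$ has the law of $\sA_z$, where $z_l=x_l(1-f_l)\le\tau_l$. By the independence argument in (i),
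\[
 f_jg_j(\tau)\ge f_jg_j(z)=\E[w_j(\sA_x\cup\sV);\,j\in\sV].
\]
The right side of \eqref{eq:key} is therefore at least
\[
 \E\sum_{j\in\sV}\frac{w_j(\sA_x\cup\sV)}{g_j(x)} .
\]
Condition on a nonempty value $V$ of $\sV$, and choose $k\in V$ with the largest $g_k(x)$. By \eqref{eq:sets} and \eqref{eq:g}, the conditional expectation is at least
\[
 \frac{\E\sum_{j\in V}w_j(\sA_x\cup V)}{g_k(x)}\ge\frac{\E\,w_k(\sA_x\cup\{k\})}{g_k(x)}=1 .
\]
Finally, $\Prob(\sV\ne\varnothing)$ is the left side of \eqref{eq:key}.
\end{proof}

\subsection{The Recycled-BH guarantee}
For $S\subseteq[m]$ define the \emph{joint loss}
\[
 \Lambda_S=1-\prod_{j=1}^K\{1-\FDP_S(B_j)\}.
\]
If one discovery is drawn at random from each nonempty list, $\Lambda_{I_0}$ is the chance of drawing at least one false one. It equals one whenever a one-element family is falsely rejected. Put $\tau^S_j=|I_j\setminus S|/m_j$ and
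\begin{equation}\label{eq:evalue}
 E_S=\sum_{j=1}^Kg_j(\tau^S)\frac{\FDP_S(B_j)}{\gamma_j},
\end{equation}
except that $E_S=\infty$ when $p_i=0$ for some $i\in S$. The same function $g_j$ does two jobs here. At the observed fractions $\rho$ it sets the level of list $j$. At the hypothetical nonnull fractions $\tau^S$ it sets the weight of that list in the e-value.

\begin{theorem}[Recycled-BH]\label{thm:main}
For every weighting scheme and every PRDS law, \eqref{eq:evalue} defines local e-values. They certify each $B_j$ and every union of these lists. Moreover,
\[
 \E\max_{J\subseteq[K]}\FDP_{I_0}\Bigl(\bigcup_{j\in J}B_j\Bigr)\le\E\Lambda_{I_0}\le\alpha\Bigl(1-\prod_{j=1}^K\tau_j^{I_0}\Bigr),
\]
and $B_j\supseteq\BH_{\alpha a_j}(p_{I_j})$ for every data vector.
\end{theorem}
\begin{proof}
Each $T_j$ is nonincreasing in $p$. For $S\subseteq I_0$, \eqref{eq:randomlevel} and Lemma~\ref{lem:key}(i) give
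\[
 \E E_S\le\sum_jg_j(\tau^S)(1-\tau_j^S)\le1-\prod_j\tau_j^S .
\]

Next we show that $\Lambda_S\le\alpha E_S$ for every $S$. We may assume that $p_i>0$ on $S$. Put $f_j=\FDP_S(B_j)$. If $f_j>0$, then $T_j>0$, and so $g_j(\rho)>0$. Also $\rho_j(1-f_j)=|B_j\setminus S|/m_j\le\tau_j^S$. Lemma~\ref{lem:key}(ii) with $x=\rho$ gives the claim.

Now let $R=\bigcup_{j\in J}B_j$ be nonempty, and write $s=|R\setminus S|$ and $v_j=|B_j\cap S|$. If $s=0$, some list lies entirely in $S$ and is nonempty, so $\Lambda_S=1$. Otherwise, since $s\ge|B_j\setminus S|$ for $j\in J$,
\[
 1-\FDP_S(R)\ge\frac s{s+\sum_{j\in J}v_j}\ge\prod_{j\in J}\frac s{s+v_j}\ge1-\Lambda_S .
\]
Thus $\FDP_S(R)\le\Lambda_S\le\alpha E_S$. Taking expectations at $S=I_0$ proves the display. The containment holds because $g_j\ge a_j$.
\end{proof}

\subsection{Chains, cycles and computation}
\paragraph{Chains and acyclic graphs.}
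The scheme $w_j(J)=\ind\{j=\min J\}$ has $g_j(x)=\prod_{l<j}x_l$. Hence $\gamma_1=\alpha$ and $\gamma_{j+1}=T_j$. The case $K=2$ proves Theorem~\ref{thm:intro}. For an acyclic graph with transition matrix $(G_{lj})$, the Markov chain visits no node twice, and conditioning on its last step gives
\[
 \gamma_j=\alpha a_j+\sum_lG_{lj}T_l .
\]
One forward pass suffices: each family sends its BH threshold along its outgoing edges.

\paragraph{Cycles.}
Holm's scheme is $w_j(J)=1/|J|$. The identity $1/(1+n)=\int_0^1(1-u)^n\,du$ turns \eqref{eq:g} into \eqref{eq:holm}. If each family rejects a fraction $r$, the common level is
\[
 \frac\alpha K(1+r+\cdots+r^{K-1}),
\]
in place of $\alpha/K$. For two families with $a_1+a_2=1$, the exhaustive scheme gives
\begin{equation}\label{eq:two}
 g_1(x)=a_1+a_2x_2,\qquad g_2(x)=a_2+a_1x_1 .
\end{equation}

For a strict example take $\alpha=0.05$, $a_1=a_2=1/2$, and two families of ten. The first has eight p-values equal to $0.001$, one equal to $0.04$ and one equal to $0.9$. The second has eight equal to $0.03$ and two equal to $0.9$. BH at $0.025$ makes eight discoveries in the first family and none in the second. Anchored-BH and closed BH at $0.025$ also make none in the second, because they are empty whenever BH is. Recycled-BH has levels $0.045$ and $0.0475$, and makes nine and eight discoveries.

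\paragraph{Computation.}
Start from $x=(1,\ldots,1)$ and repeatedly replace every $x_j$ by $|\BH_{\alpha g_j(x)}(p_{I_j})|/m_j$. This map is monotone and fixes $\rho$, so the iterates decrease and stay above $\rho$. They stop at a feasible vector, which must be $\rho$, within $1+\sum_jm_j$ rounds. After sorting, a round costs a linear scan and one evaluation of $g$. For \eqref{eq:holm} that evaluation is polynomial in $K$. In general each $g_j$ is a sum of $2^{K-1}$ terms.

\section{Closed testing with the leftover level}\label{sec:simes}
Lemma~\ref{lem:key}(i) suggests that list $j$ consumes $\gamma_j(1-\rho_j)$, leaving
\[
 \gamma_0=\alpha-\sum_{j=1}^K\gamma_j(1-\rho_j)\ge0 .
\]
For ordinary BH on all $m$ hypotheses, $\gamma_0$ is the threshold $T=\alpha|B|/m$.

For nonempty $S$, let $\phi_S=\ind\{\BH_{\gamma_0}(p_S)\ne\varnothing\}$ be the Simes test at this level, and let $\phi_\varnothing=0$. Closed testing bounds the number of true nulls in any set $R$ by
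\[
 \overline V(R)=\max\{|R\cap S|:\phi_S=0\}
\]
\citep{GS2011}. The hypotheses with $\overline V(\{i\})=0$ are those rejected by the procedure of \citet{Hommel1988} at level $\gamma_0$. The algorithms of \citet{GMKS2019} compute these quantities. Let $W$ be the indicator that $|R\cap I_0|>\overline V(R)$ for at least one $R\subseteq[m]$.

\begin{theorem}[BH with simultaneous bounds]\label{thm:simes}
Under every PRDS law,
\[
 \E\max\{\Lambda_{I_0},W\}\le\alpha .
\]
For ordinary BH, equality holds whenever $m_0\ge1$, the null p-values are independent uniforms, and the nonnull p-values are zero.
\end{theorem}
\begin{proof}
If $I_0=\varnothing$ there is no loss. Otherwise adjoin $I_0$ itself as a family with index $0$; it is unknown but fixed. Extend the scheme by
\[
 w_j(J\cup\{0\})=w_j(J),\qquad w_0(J\cup\{0\})=1-M(J)\qquad(J\subseteq[K]).
\]
Condition~\eqref{eq:scheme} still holds, and $g_1,\ldots,g_K$ and $B_1,\ldots,B_K$ are unchanged. By Lemma~\ref{lem:key}(i), the new family has level $\gamma_0$, so its FDP is $\phi_{I_0}$. The enlarged joint loss is $\max\{\Lambda_{I_0},\phi_{I_0}\}$. Since $W\le\phi_{I_0}$, Theorem~\ref{thm:main} gives the bound.

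For the equality, let $d=m-m_0$. If $d=0$, BH alone has FDR $\alpha$. Let $d\ge1$. Every strict superset of $I_0$ contains a zero p-value and is rejected by its Simes test. Taking $R=I_0$ shows that $W=\phi_{I_0}$. Also $1-\FDP_{I_0}(B)=d/|B|=\alpha d/(mT)$. The expected loss is therefore
\[
 \frac{\alpha m_0}m+\frac{\alpha d}m\,\E\frac{\phi_{I_0}}T .
\]
Put $t=T\,|\BH_T(p_{I_0})|/m_0$, so that $\phi_{I_0}/T=m_0^{-1}\sum_{i\in I_0}\ind\{p_i\le t\}/t$. Let $t^i$ and $T^i$ be the values of $t$ and $T$ after $p_i$ is replaced by zero. Then $t\le t^i$ and $0<t^i\le T^i\le\alpha$. If $p_i\le t^i$, restoring $p_i$ changes neither BH run, and $t=t^i$. Hence the $i$th summand equals $\ind\{p_i\le t^i\}/t^i$. It has mean one because $t^i$ is independent of $p_i$.
\end{proof}

A BH user may therefore inspect the data and then report the BH list, a familywise claim about its top members, or a bound for a hand-picked subset. Table~\ref{tab:free} shows that the available level need not be negligible.

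\begin{table}[ht]
\centering\small
\caption{Level $T$ left for closed testing after BH at $\alpha=0.05$. The counts are from Table~1 of \citet{Goeman2026}.}\label{tab:free}
\begin{tabular}{@{}lrrrr@{}}
\toprule
 & APSAC & NAEP & VANDEVIJVER & GOLUB\\
\midrule
Hypotheses & 15 & 34 & 4,919 & 7,128\\
BH discoveries & 4 & 11 & 1,340 & 1,249\\
Level $T$ & 0.0133 & 0.0162 & 0.0136 & 0.0088\\
\bottomrule
\end{tabular}
\end{table}

The residual can instead be spent on a chain in which every family is $[m]$. The lists $\BH_\alpha\supseteq\BH_{T_1}\supseteq\BH_{T_2}\supseteq\cdots$ then have simultaneous FDR at most $\alpha$.

\section{Recycling for other baselines}\label{sec:other}
\subsection{e-BH under arbitrary dependence}
Let $e_1,\ldots,e_m$ be e-values with any dependence, and put $p_i=\min\{1,1/e_i\}$. For $0<t<1$ we have $\ind\{p_i\le t\}/t\le e_i$ \citep{WR2022}. Thus \eqref{eq:BR} holds for every threshold used above. The upper bounds in Theorems~\ref{thm:main} and \ref{thm:simes} therefore remain true, with e-BH at each node.

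\subsection{Independent families and adaptive spending}
Now let families be tested one at a time, and let $\mathcal F_j$ record the first $j$ analyses. Family $j$, with null proportion $\pi_j$, and its level $\gamma_j$ may be chosen using $\mathcal F_{j-1}$. Any procedure may be used whose false discovery proportion $f_j$ satisfies
\begin{equation}\label{eq:blackbox}
 \E(f_j\mid\mathcal F_{j-1})\le\gamma_j\pi_j .
\end{equation}
For independent families this includes BH, the Benjamini--Yekutieli procedure, and the other baselines for which \citet{Ramdas2026} uses the bound $\alpha m_0/m$. With $\rho_j$ the fraction rejected, keep a balance
\[
 \beta_0=\alpha,\qquad \beta_j=\beta_{j-1}-\frac{1-\beta_{j-1}}{1-\gamma_j}\,\gamma_j(1-\rho_j).
\]

\begin{theorem}[Adaptive spending]\label{thm:bank}
If \eqref{eq:blackbox} holds and $0\le\gamma_j\le\beta_{j-1}$ for all $j$, then $\E[1-\prod_{j\ge1}(1-f_j)]\le\alpha$.
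\end{theorem}
\begin{proof}
The update reads $1-\beta_j=(1-\beta_{j-1})(1-\gamma_j\rho_j)/(1-\gamma_j)$, so $0\le\beta_j\le\alpha$. Since $(1-f_j)\rho_j\le1-\pi_j$,
\[
 \E\{(1-f_j)(1-\gamma_j\rho_j)\mid\mathcal F_{j-1}\}\ge1-\gamma_j\pi_j-\gamma_j(1-\pi_j)=1-\gamma_j .
\]
Thus $(1-\beta_j)\prod_{l\le j}(1-f_l)$ is a bounded submartingale that starts at $1-\alpha$. Drop the factor $1-\beta_j\le1$ and let $j\to\infty$.
\end{proof}

Each analysis again costs at most $\gamma_j(1-\rho_j)$, but no graph has to be fixed in advance. Section~\ref{sec:consequences} shows that PRDS does not allow this freedom.

\section{How much can BH pass on?}\label{sec:gate}
Return to $B=\BH_\alpha(p)$, with $b=|B|$ and $T=\alpha b/m$. Add one further true null, whose p-value $U$ is uniform and independent of $p$. A \emph{gatekeeper} is a pair $(A,\Gamma)$ of measurable functions of $p$, with $B\subseteq A\subseteq[m]$ and $\Gamma\in[0,1]$, such that
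\begin{equation}\label{eq:gatekeeper}
 \E\max\{\FDP_{I_0}(A),\ind\{U\le\Gamma\}\}\le\alpha
\end{equation}
whenever the p-values are independent and the nulls are uniform. Theorem~\ref{thm:intro} shows that $(B,T)$ is one.

In a \emph{strong-signal law}, a set $D$ of $d\ge1$ nonnulls has fixed p-values in $[0,\alpha d/m]$, and the other p-values are independent uniform nulls.

\begin{theorem}[Optimality of the threshold]\label{thm:gate}
Let $(A,\Gamma)$ be a gatekeeper and put $q=|A|-b$.
\begin{enumerate}
\item[(i)] Under every strong-signal law,
\begin{equation}\label{eq:exchange}
 \E\,\frac{\Gamma-T+(1-T)q/b}{b+q}\le0 .
\end{equation}
In particular, $\E(\Gamma/T)\le1$ if $A=B$.
\item[(ii)] If $\Gamma\ge T$ everywhere, then $A=B$ and $\Gamma=T$ Lebesgue-almost everywhere.
\item[(iii)] Suppose that $A=B$, that $\Gamma=\kappa(b)$ with $\kappa(m)=\alpha$, and that \eqref{eq:gatekeeper} holds under all PRDS laws. Then $\Gamma\le T$ everywhere.
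\end{enumerate}
\end{theorem}
\begin{proof}
(i) BH always rejects $D$. Its exact FDR formula and \eqref{eq:gatekeeper} therefore read
\[
 \E\Bigl(1-\frac db\Bigr)=\alpha-\frac{\alpha d}m,\qquad
 \E\Bigl\{1-\frac{d(1-\Gamma)}{b+q}\Bigr\}\le\alpha .
\]
Subtract, divide by $d$, and use $\alpha/m=T/b$. This gives $\E\{(1-T)/b-(1-\Gamma)/(b+q)\}\le0$, which is \eqref{eq:exchange}.

(ii) The integrand in \eqref{eq:exchange} is now nonnegative. Hence $q=0$ and $\Gamma=T$ almost surely under every strong-signal law. On $\{B=D\}$ the coordinates in $D$ lie in $[0,\alpha d/m]$, so Fubini's theorem gives the claim on this set for every nonempty $D$. Under the global null, the event $\{B\ne\varnothing\}$ already contributes $\alpha$ to \eqref{eq:gatekeeper}. So $A=\varnothing$ and $\Gamma=0$ almost everywhere on $\{B=\varnothing\}$.

(iii) The global null gives $\kappa(0)=0$. For $1\le d<m$, let $d$ nonnull p-values be zero and let the other $m-d$ equal one common uniform variable. This is a PRDS law. It has $b=m$ with probability $\alpha$ and $b=d$ otherwise, so the FDR of BH is again $\alpha-\alpha d/m$. The argument for (i) gives $\alpha+(1-\alpha)\kappa(d)m/(\alpha d)\le1$, that is, $\kappa(d)\le\alpha d/m$.
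\end{proof}

The inequality $\E(\Gamma/T)\le1$ is the numeraire property of \citet{LRR2025}, here for levels in place of e-values. By Jensen's inequality, $T$ maximizes $\E\log\Gamma$ among gatekeepers with $A=B$, under all strong-signal laws at once.

Part (ii) complements the inadmissibility of BH shown by \citet{Goeman2026} and \citet{Ramdas2026}. A procedure that adds discoveries on a set of positive measure can no longer release $T$. In the averaged sense of \eqref{eq:exchange}, each added discovery costs at least $(1-T)/b$ of the released level.

\section{Exact worst cases under PRDS}\label{sec:lp}
\subsection{A linear program for every threshold rule}
In this section the families partition $[m]$. A \emph{threshold rule} is a vector of functions $h_j:\G\to[0,\infty)$ such that each $x_jh_j(x)$ is nondecreasing in every coordinate. At nominal level $\alpha$, it uses \eqref{eq:feasible} and \eqref{eq:procedure} with $h$ in place of $g$. As before, $\rho$ exists and is nonincreasing in $p$, and $|B_j|=m_j\rho_j$. Since $h_j$ may depend on $x_j$, the class includes nonlinear step-up procedures and rules that return level to its source.

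Fix $I_0$, write $\tau=\tau^{I_0}$, and fix a loss $\ell:[0,1]^K\to[0,1]$ with $\ell(0)=0$. For $R\subseteq[m]$ put
\[
 x_j^R=|R\cap I_j|/m_j,\qquad f_j^R=\FDP_{I_0}(R\cap I_j).
\]
The \emph{risk} of the rule is $\E\,\ell(f^R)$ at $R=\bigcup_jB_j$. Call $R$ \emph{relevant} if it meets $I_0$ and $h_j(x^R)>0$ whenever $f_j^R>0$. Define
\begin{equation}\label{eq:lp}
 c=\min\Bigl\{\sum_j(1-\tau_j)y_j:\ y\in[0,\infty)^K,\quad
 \sum_jy_j\frac{f_j^R}{h_j(x^R)}\ge\ell(f^R)\ \text{ for all relevant }R\Bigr\}.
\end{equation}

\begin{theorem}[Exact worst case]\label{thm:lp}
The risk is at most $c\alpha$ for every $\alpha$ and every PRDS law with null set $I_0$. Conversely, there are such laws $P_\alpha$, with exactly uniform nulls, whose risk divided by $\alpha$ tends to $c$ as $\alpha\downarrow0$. They satisfy PRDS also in the stronger form that conditions on $p_i=u$.
\end{theorem}
\begin{proof}
Almost surely, the output either misses $I_0$ or is relevant. Apply the constraint in \eqref{eq:lp} to it, with an optimal $y$, and take expectations. By \eqref{eq:randomlevel}, the risk is at most $\alpha\sum_jy_j(1-\tau_j)=c\alpha$.

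For the converse, the program is finite, feasible and bounded below. Linear programming duality gives numbers $\lambda_R\ge0$, indexed by the relevant sets, with
\begin{equation}\label{eq:dual}
 \sum_R\lambda_R\,\ell(f^R)=c,\qquad
 \sum_R\lambda_R\frac{f_j^R}{h_j(x^R)}\le1-\tau_j\quad\text{for all }j .
\end{equation}
By averaging, we may take $\lambda$ invariant under permutations of each $I_j\cap I_0$. For $i\in I_j\cap I_0$, put $s_{iR}=\lambda_R/\{x_j^Rh_j(x^R)\}$ if $i\in R$, and $s_{iR}=0$ otherwise. A set $R$ contains $m_jx_j^Rf_j^R$ nulls of family $j$. Hence \eqref{eq:dual} gives
\[
 \sum_{i\in I_j\cap I_0}\sum_Rs_{iR}\le m_j(1-\tau_j)=|I_j\cap I_0| .
\]
By invariance, $\sum_Rs_{iR}\le1$ for each null $i$.

We now build a common-shock law of the type of \citet{MO1967}. Let $\sigma$ range over the relevant sets and the individual nulls. Put $s_{ii}=1-\sum_Rs_{iR}$, and $s_{ii'}=0$ for distinct nulls. Take independent standard exponentials $X_\sigma$, and for $i\in I_0$ set
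\[
 Y_i=\min_{\sigma:s_{i\sigma}>0}\frac{X_\sigma}{s_{i\sigma}},\qquad p_i=1-e^{-Y_i}.
\]
The rates $s_{i\sigma}$ sum to one, so $p_i$ is uniform. For a nonnull $i$, set $p_i=0$ if $X_R\le\alpha\lambda_R$ for some relevant $R\ni i$, and $p_i=1$ otherwise.

The vector $p$ is a nondecreasing function of $X$. By lack of memory, the conditional law of $X$ given $Y_i=u$ is that of
\[
 \bigl(s_{i\sigma}u+X'_\sigma\ind\{\sigma\ne N\}\bigr)_\sigma .
\]
Here $X'$ is a copy of $X$, and $N$ is independent of it with $\Prob(N=\sigma)=s_{i\sigma}$. This vector is nondecreasing in $u$. Thus the law is PRDS in the stronger form, which implies the form we use.

For $\lambda_R>0$, consider the event
\[
 \Omega_R=\{X_R\le\alpha\lambda_R,\ \ X_\sigma>\sqrt\alpha\text{ for all }\sigma\ne R\}.
\]
Its probability is $\alpha\lambda_R\{1+o(1)\}$. Take $\alpha$ so small that $\alpha\lambda_R<\sqrt\alpha$ for all $R$ and $\alpha\max_{j,x}h_j(x)<1-e^{-\sqrt\alpha}$. These events are then disjoint.

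On $\Omega_R$, each null $i\in R\cap I_j$ has $p_i\le Y_i\le\alpha x_j^Rh_j(x^R)$, and each nonnull in $R$ has p-value zero. So $x^R$ is feasible and all of $R$ is rejected. Every p-value outside $R$ exceeds $1-e^{-\sqrt\alpha}$, and hence every threshold. The output is exactly $R$. The risk is therefore at least $\alpha\{1+o(1)\}\sum_R\lambda_R\ell(f^R)=c\alpha\{1+o(1)\}$.
\end{proof}

\citet{Ramdas2026} builds on coordinatewise proofs, and notes that a bound on the total FDR need not supply one. For threshold rules, Theorem~\ref{thm:lp} shows that every bound proportional to $\alpha$ under PRDS has a proof that sums \eqref{eq:BR}, with weights that depend on the null proportions.

\subsection{Which recycling rules are valid?}\label{sec:consequences}
Call a threshold rule \emph{valid} if $\E\max_j\FDP_{I_0}(B_j)\le\alpha$ for every $\alpha$, every $I_0$ and every PRDS law. This asks for less than Theorem~\ref{thm:main} provides, which strengthens the converses below.

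Let $h$ be valid and $\tau\in\G$. Theorem~\ref{thm:lp} with $\ell=\max$ gives $y$ satisfying the constraints in \eqref{eq:lp}. Apply them to a set consisting of all the nonnulls and some nulls from family $j$. This yields
\begin{equation}\label{eq:prices}
 \sum_j(1-\tau_j)y_j\le1,\qquad y_j\ge h_j(s,\tau_{-j})\quad\text{for all grid values }s>\tau_j .
\end{equation}
Here $(s,\tau_{-j})$ is $\tau$ with its $j$th coordinate replaced by $s$. If $h_j(s,\tau_{-j})=0$, the second inequality is trivial.

\begin{corollary}[Maximality]\label{cor:max}
Let $h$ be a valid threshold rule. Compare the $j$th functions only at points with $x_j>0$, since their other values play no role.
\begin{enumerate}
\item[(i)] If $g$ comes from an exhaustive scheme and $h\ge g$, then $h=g$.
\item[(ii)] If $K=2$ and $h_j\ge a_j$, where $a_1+a_2=1$, then $h\le g$ for the rule \eqref{eq:two}. The lists of $h$ are then always contained in those of Recycled-BH.
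\end{enumerate}
\end{corollary}
\begin{proof}
Fix $j$ and $x$ with $x_j>0$, and take $\tau=(0,x_{-j})$. By \eqref{eq:prices},
\[
 h_j(x)\le1-\sum_{l\ne j}(1-\tau_l)\,h_l(1,\tau_{-l}).
\]
In (i), $h_l(1,\tau_{-l})\ge g_l(\tau)$. Lemma~\ref{lem:key}(i) then bounds the right side by $g_j(\tau)=g_j(x)$. In (ii), with $l$ the other index, the right side is at most $1-(1-x_l)a_l=g_j(x)$. Smaller thresholds give fewer feasible vectors, which proves the containment.
\end{proof}

For instance, the feedback equations $\gamma_1=\alpha/2+T_2$ and $\gamma_2=\alpha/2+T_1$ give $h_1=(1+x_2)/\{2(1-x_1x_2)\}$, and symmetrically for $h_2$. Even after capping at one, this rule strictly exceeds \eqref{eq:two} somewhere if a family has two or more members. It is then invalid.

Without feedback there is a complete answer. Call $h$ \emph{sequential} if each $h_j$ is a nonnegative nondecreasing function of $x_1,\ldots,x_{j-1}$ alone, and the last family receives all that remains:
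\begin{equation}\label{eq:sequential}
 h_K(x)=1-\sum_{j<K}(1-x_j)h_j(x).
\end{equation}

\begin{theorem}[Valid sequential rules]\label{thm:sequential}
A sequential rule is valid if and only if
\begin{equation}\label{eq:ratio}
 h_k(x)/x_l\ \text{ is nonincreasing in }x_l>0\qquad\text{for all }l<k .
\end{equation}
In that case $\E\Lambda_{I_0}\le\alpha$ under every PRDS law. If the families are independent and each has a PRDS law, then $\E\Lambda_{I_0}\le\alpha$ for every sequential rule.
\end{theorem}
\begin{proof}
Assume \eqref{eq:ratio}. Let $R$ be relevant, and write $x=x^R$ and $f=f^R$. The vector with entries $z_l=x_l(1-f_l)$ lies in $\G$ and is at most $\tau$. Changing one coordinate at a time gives $h_k(\tau)\ge h_k(z)\ge h_k(x)\prod_{l<k}(1-f_l)$. Therefore
\[
 \sum_kh_k(\tau)\frac{f_k}{h_k(x)}\ge\sum_kf_k\prod_{l<k}(1-f_l)=1-\prod_k(1-f_k).
\]
So $y=h(\tau)$ is feasible in \eqref{eq:lp} for the joint loss. Its objective value is $1-\tau_Kh_K(\tau)\le1$.

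Conversely, let $h$ be valid. Fix $l<k$, grid values $0<t<s$ for coordinate $l$, and any values of the other coordinates below $k$. Let $\tau$ have these other values, with $\tau_l=t$ and $\tau_k=\cdots=\tau_K=0$. Put $\tau'=(s,\tau_{-l})$. We must show that $h_k(\tau)\ge(t/s)h_k(\tau')$, and may assume $h_k(\tau')>0$. By \eqref{eq:sequential},
\begin{equation}\label{eq:both}
 \sum_j(1-\tau_j)h_j(\tau)=\sum_j(1-\tau_j')h_j(\tau')=1 .
\end{equation}

If $h_l(\tau)=0$, the terms with $j\le l$ agree in the two sums, and each later term is at least as large in the second. All terms must then agree, so $h_k(\tau)=h_k(\tau')$.

If $h_l(\tau)>0$, note that \eqref{eq:prices} and \eqref{eq:both} force $y_j=h_j(\tau)$ whenever $\tau_j<1$. This includes $j=l$ and $j=k$. Let $R$ consist of all the nonnulls, $m_l(s-t)$ nulls of family $l$, and all of family $k$. It is relevant, with $f_l^R=1-t/s$ and $f_k^R=1$. Its constraint reads
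\[
 1-\frac ts+\frac{h_k(\tau)}{h_k(\tau')}\ge1,
\]
as required.

Finally, \eqref{eq:sequential} evaluated at $x_j=0$ shows that $h_j\le1-\sum_{l<j}(1-x_l)h_l$. By induction, the balance in Theorem~\ref{thm:bank} satisfies $\beta_{j-1}\ge\alpha-\sum_{l<j}\gamma_l(1-\rho_l)\ge\gamma_j$. That theorem gives the last claim.
\end{proof}

\paragraph{Constant edge weights are forced.}
Give family 1 all of $\alpha$, and divide its released level between two more families. Family 2 gets $\alpha\psi(\rho_1)$. Family 3 gets the rest, together with whatever family 2 releases. Assume that $\psi(u)$ and $u-\psi(u)$ are nonnegative and nondecreasing. Thus
\[
 h_1=1,\qquad h_2=\psi(x_1),\qquad h_3=x_1-(1-x_2)\psi(x_1).
\]
For independent families every such $\psi$ is allowed. Under PRDS, \eqref{eq:ratio} at $x_2=0$ requires both $\psi(u)/u$ and $1-\psi(u)/u$ to be nonincreasing. The rule is valid exactly when the split is in fixed proportions, as it is in a graph.

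The failure is visible at ordinary levels. Take the priority rule $\psi(u)=\min\{u,1/2\}$, and let $U,U'$ be independent uniforms. Family 1 has a nonnull p-value $0$ and a null p-value $U$. Families 2 and 3 are single nulls with p-values $U'$ and $U$. The largest FDP is one if $U'\le\alpha/2$ or $U\le\alpha/2$. Otherwise it is $1/2$ if $U\le\alpha$, and zero if not. Its mean is $5\alpha/4-3\alpha^2/8$, which is $0.0616$ at $\alpha=0.05$.

\begin{remark}[A single fixed level]
Validity above ranges over all $\alpha$. For the joint loss, tuning to one $\alpha$ gains little. Let BH levels $\gamma'_j(x)\in[0,1]$ be nondecreasing and free of $x_j$, and suppose that $\E\Lambda_{I_0}\le\alpha$ for independent p-values. Take uniform nulls, and zero nonnull p-values in proportions $x$. List $j$ contains the BH list at the fixed level $\gamma'_j(x)$ and adds only nulls to it. Hence $1-\alpha\le\prod_j\{1-(1-x_j)\gamma'_j(x)\}$, and
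\[
 \sum_j(1-x_j)\gamma_j'(x)\le-\log(1-\alpha)\qquad\text{for every }x\in\G .
\]
Exhaustive Recycled-BH makes this sum equal to $\alpha$ whenever some $x_j=0$. At $\alpha=0.05$ the two values differ by a factor below $1.026$, whatever the number and sizes of the families.
\end{remark}

\section{Discussion}
The residual in an anchored e-value depends on the unknown null set. It can nevertheless be converted into an observable significance level, the BH threshold, and in the models of Theorem~\ref{thm:simes} nothing is lost in the conversion. One graph can then hold single confirmatory hypotheses and large exploratory families, with level moving in both directions.

Two questions remain open here. For rules with feedback, Theorem~\ref{thm:lp} decides validity, but we have no description as simple as \eqref{eq:ratio}. Also, Corollary~\ref{cor:max} does not exclude improvements outside the class of threshold rules. For one-element families Hommel's procedure improves on Hochberg's, and it is natural to ask for a corresponding improvement of \eqref{eq:holm}.

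\begingroup\small
\begin{thebibliography}{99}
\bibitem[Barber and Ramdas(2017)]{pfilter} Barber, R.~F. and Ramdas, A. (2017). The p-filter: multilayer false discovery rate control for grouped hypotheses. \emph{J. R. Stat. Soc. B} 79, 1247--1268.
\bibitem[Benjamini and Bogomolov(2014)]{BB2014} Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. \emph{J. R. Stat. Soc. B} 76, 297--318.
\bibitem[Benjamini and Hochberg(1995)]{BH1995} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\bibitem[Benjamini and Yekutieli(2001)]{BY2001} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\bibitem[Benjamini and Yekutieli(2005)]{BY2005} Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100, 71--81.
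\bibitem[Blanchard and Roquain(2008)]{BR2008} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.
\bibitem[Bogomolov et~al.(2021)]{TreeBH2021} Bogomolov, M., Peterson, C.~B., Benjamini, Y. and Sabatti, C. (2021). Hypotheses on a tree: new error rates and testing strategies. \emph{Biometrika} 108, 575--590.
\bibitem[Bretz et~al.(2009)]{Bretz2009} Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. \emph{Stat. Med.} 28, 586--604.
\bibitem[Burman et~al.(2009)]{Burman2009} Burman, C.-F., Sonesson, C. and Guilbaud, O. (2009). A recycling framework for the construction of Bonferroni-based multiple tests. \emph{Stat. Med.} 28, 739--761.
\bibitem[Dmitrienko et~al.(2008)]{DTW2008} Dmitrienko, A., Tamhane, A.~C. and Wiens, B.~L. (2008). General multistage gatekeeping procedures. \emph{Biom. J.} 50, 667--677.
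\bibitem[Goeman(2026)]{Goeman2026} Goeman, J. (2026). A uniform improvement of the Benjamini--Hochberg procedure via e-closure. arXiv:2606.01854.
\bibitem[Goeman et~al.(2019)]{GMKS2019} Goeman, J., Meijer, R., Krebs, T. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. \emph{Biometrika} 106, 841--856.
\bibitem[Goeman and Solari(2011)]{GS2011} Goeman, J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26, 584--597.
\bibitem[Heller et~al.(2009)]{Heller2009} Heller, R., Manduchi, E., Grant, G.~R. and Ewens, W.~J. (2009). A flexible two-stage procedure for identifying gene sets that are differentially expressed. \emph{Bioinformatics} 25, 1019--1025.
\bibitem[Hochberg(1988)]{Hochberg1988} Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.
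\bibitem[Hommel(1988)]{Hommel1988} Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika} 75, 383--386.
\bibitem[Hommel et~al.(2007)]{HBM2007} Hommel, G., Bretz, F. and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. \emph{Stat. Med.} 26, 4063--4073.
\bibitem[Larsson et~al.(2025)]{LRR2025} Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. \emph{Ann. Statist.} 53, 1015--1043.
\bibitem[Marshall and Olkin(1967)]{MO1967} Marshall, A.~W. and Olkin, I. (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.
\bibitem[Owen(1972)]{Owen1972} Owen, G. (1972). Multilinear extensions of games. \emph{Management Sci.} 18, P64--P79.
\bibitem[Qiu et~al.(2016)]{QGS2016} Qiu, Z., Guo, W. and Sarkar, S. (2016). A family-level graphical gatekeeping procedure with iterative retesting. arXiv:1611.03439.
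\bibitem[Qiu et~al.(2018)]{QYG2018} Qiu, Z., Yu, L. and Guo, W. (2018). A graphical framework for testing hierarchically structured hypothesis families. arXiv:1812.00250.
\bibitem[Ramdas(2026)]{Ramdas2026} Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
\bibitem[Wang and Ramdas(2022)]{WR2022} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.
\bibitem[Xu et~al.(2025)]{Xu2025} Xu, Z., Solari, A., Fischer, L., de~Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
\end{thebibliography}
\endgroup
\end{document}
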